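\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\epsilon\varepsilon
\renewcommand\phi\varphi
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{The Worst-Case Size of Approximate $M$-Fibrations\\ over Every Metric Monoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far approximate $M$-fibrations can compress a large graph in the worst case, for every metric monoid $M$ and every totally bounded set of labels. When $n$ nodes are to be fibred with error $\epsilon n$, the size of the base is a tower of exponentials. Its height is the length of the longest martingale in the convex hull of the labels whose steps all have expected norm at least $\epsilon$. The lower and upper bounds agree up to a universal constant factor in $\epsilon$. As an application, for kernels in the unit ball of $\RR^m$ the height has order $\epsilon^{-2}$ under the $\ell^2$ distance, $\epsilon^{-2}\log(m+1)$ under the $\ell^1$ distance, and $\epsilon^{-2}m$ under the $\ell^\infty$ distance.
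\end{abstract}

\section{Introduction and Motivations}

A graph fibration~\cite{BV} merges nodes that receive the same inputs. Boldi, Velarde and Makse~\cite{BVM} extended this notion to graphs labelled on a commutative monoid $M$ and, when $M$ carries a metric, allowed an error at each node. Their function $\beta_G$, the size of a smallest base for a given error, measures how much $G$ can be compressed. They use it to reduce neural networks, whose labels are real weights or convolutional kernels.

Their theory leaves two things unexplained: how large $\beta_G$ can be, and what difference the monoid makes. Computing a smallest approximate quotient is NP-hard in several related models~\cite{EM,KT,KS}, but this says nothing about its size. In a dense graph with $n$ nodes and bounded labels, in-weights have order $n$. It is therefore natural to ask for the largest value $B(\epsilon)$ of $\beta_G(\epsilon n)$ as $n$ grows.

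\smallskip
We answer this question for all metric monoids at once. To the set of labels we attach a convex set $K$, which is the usual convex hull when $M$ is a normed space. Let $P(\epsilon)$ be the packing number of $K$, and let $L(\epsilon)$ be the greatest length of a martingale in $K$ whose steps all have expected norm at least $\epsilon$. Let $\cT(\epsilon)$ be a tower of $L(\epsilon)$ twos with $P(\epsilon)$ on top. Theorem~\ref{thm:main} states that
\[
  \cT(2^{8}\epsilon)\le B(\epsilon)\le \cT(2^{-24}\epsilon)
  \qquad\text{for } 0<\epsilon\le 2^{-29}\diam K .
\]
The lower bound turns an arbitrary martingale into a graph with no small approximate base. The upper bound shows that no graph is substantially worse.

The closest earlier results concern regular partitions of unlabelled graphs. Gowers~\cite{Gow} introduced the nested partitions that force a tower. Fox and Lov\'asz~\cite{FL} obtained the exact height $\Theta(\epsilon^{-2})$ for a version of the regularity lemma, by letting edge weights perform a stopped random walk. Garbe and Hladk\'y~\cite{GH} proved that height $\Omega(\epsilon^{-1/3})$ is needed even if only the degrees between parts are controlled. Our construction descends from these, with a general martingale in place of the walk. Their notions tolerate exceptional nodes, whereas a fibration must be accurate at every node. This makes our lower bound easier and our upper bound harder, and we do not claim to improve their theorems on their own terms. For real weights we find the height $\Theta(\epsilon^{-2})$ again, but it is only the smallest of the heights that occur.

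Regularity lemmas in Banach-space settings appear in~\cite{KLS,Reg}; we know of no earlier result that determines a tower height from the geometry of the labels. Martingales with large steps are a classical tool in that geometry~\cite{Jam,Pis}, and their behaviour in a simplex was determined by Neyman~\cite{Ney}.

As an application, we compute the height for coloured graphs and for the kernel monoids of~\cite{BVM}, and we describe all the functions that arise as heights.

\section{Notations and Preliminaries}

\paragraph{Approximate fibrations.} We follow~\cite{BVM}. A \emph{metric monoid} is a commutative monoid $(M,\oplus,0)$ with a metric satisfying $d(a\oplus c,b\oplus c)=d(a,b)$. It follows that $d(a\oplus a',b\oplus b')\le d(a,b)+d(a',b')$. An \emph{$M$-graph} is a finite directed graph with an arc labelling $\lambda$ in $M$, and $W(C,x)$ is the sum of the labels on the arcs from the set $C$ to the node $x$. The \emph{error} of a graph morphism $\phi\colon G\to H$ is
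\[
 \Delta(\phi)=\max_{x\in N_G}\ \sum_{\bar a\text{ entering }\phi(x)}
 d\Bigl(\lambda(\bar a),\bigoplus_{a\text{ entering }x,\ \phi(a)=\bar a}\lambda(a)\Bigr).
\]
We let $\beta_G(\epsilon)$ be the least $|N_H|$ over all $\phi\colon G\to H$ that are epimorphic (onto on nodes and arcs) and have $\Delta(\phi)\le\epsilon$. The \emph{spread} of a partition $\Pi$ of $N_G$ is
\[
 \sigma(\Pi)=\max_{x\sim_\Pi x'}\sum_{C\in\Pi}d\bigl(W(C,x),W(C,x')\bigr).
\]
We need this form of the correspondence between fibrations and partitions stated in~\cite{BVM}.

\begin{proposition}\label{prop:spread}
\begin{enumerate}
\item The fibres of an epimorphic $\phi\colon G\to H$ have spread at most $2\Delta(\phi)$.
\item If $\sigma(\Pi)\le\epsilon$, then $\beta_G(\epsilon)\le|\Pi|$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Grouping the arcs $\bar a$ by their source $v$ gives
$\sum_v d\bigl(W_G(\phi^{-1}(v),x),W_H(\{v\},\phi(x))\bigr)\le\Delta(\phi)$.
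Apply this to two nodes of a fibre.

2. Pick a node $x_D$ in each part $D$. Whenever $G$ has an arc from $C$ to $D$, give the quotient an arc from $C$ to $D$ labelled $W(C,x_D)$. The projection has error at most $\sigma(\Pi)$.
\end{proof}

\paragraph{Averages.} Finite sets carry the uniform distribution unless we say otherwise. For a function $u$ from the nodes to a normed space, $\|u\|_1=\EE_y\|u(y)\|$, and $E_\Pi u$ is obtained by averaging $u$ on each part of $\Pi$. Refining $\Pi$ cannot decrease $\|E_\Pi u\|_1$. We write $\Pi\wedge\Sigma$ for the common refinement of two partitions, $|\cdot|_p$ for the unnormalized $\ell^p$ norm, and $t_+=\max(t,0)$.

\paragraph{Martingales and towers.} A martingale $f_0,\dots,f_T$ has \emph{length} $T$ and \emph{steps} $f_i-f_{i-1}$. It is defined on a finite probability space, not necessarily uniform, with a filtration $(\cF_i)$ in which $\cF_0$ is trivial. We put $\tow_0(a)=a$ and $\tow_{h+1}(a)=2^{\tow_h(a)}$, and $\log^*k$ is the least $h$ with $\tow_h(1)\ge k$.

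\section{Label sets and their convex hulls}

Fix a metric monoid $M$ and a totally bounded set $\Lambda\subseteq M$ containing $0$; any finite set containing $0$ will do. A \emph{$\Lambda$-graph} is an $M$-graph with labels in $\Lambda$ and no parallel arcs (loops are allowed). We write $\lambda(y,x)$ for the label of the arc from $y$ to $x$, and set $\lambda(y,x)=0$ if there is no such arc.

\begin{definition}[Worst-case base size]
For $\epsilon>0$, let
\[
 B(\epsilon)=\limsup_{n\to\infty}\ \max\{\beta_G(\epsilon n): G\text{ is a $\Lambda$-graph with $n$ nodes}\}.
\]
\end{definition}

A monoid has no averages, so we pass to a normed space by the standard construction of a \emph{stable norm}. Consider finitely supported integer vectors indexed by $\Lambda$. A non-negative vector $a$ is a multiset of labels, with a sum $\bigoplus a\in M$. By translation invariance,
\[
 \textstyle\nu(a-b)=d(\bigoplus a,\bigoplus b)\qquad(a,b\ge0)
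\]
is well defined. It is symmetric and subadditive, and $\nu(a)\le D|a|_1$ with $D=\max(1,\diam\Lambda)$. Hence $\|a\|=\lim_k\nu(ka)/k$ exists and is at most $\nu(a)$. By homogeneity and continuity it extends to a seminorm on finitely supported real vectors. Factor out its null space, and let $\bar\lambda$ be the image of the basis vector indexed by $\lambda$.

\begin{definition}[Hull of the labels]
The \emph{hull} of $\Lambda$ is $K=\operatorname{conv}\{\bar\lambda:\lambda\in\Lambda\}$.
\end{definition}

The hull contains $\bar0=0$. It is totally bounded, because $\|\bar\lambda-\bar\mu\|\le d(\lambda,\mu)$ and convex hulls preserve total boundedness.

\begin{example}
If $M$ is a submonoid of a normed space, $K$ is the ordinary convex hull of $\Lambda$. Graphs with $m$ arc colours correspond to $\Lambda=\{0,e_1,\dots,e_m\}$ in $\NN^m$ with the $\ell^1$ distance, and then $K$ is a simplex. If the metric is bounded, as on $\ZZ_{31}$, then $K=\{0\}$.
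\end{example}

For a $\Lambda$-graph, put
\[
 g_x(y)=\overline{\lambda(y,x)}\in K,\qquad
 \bar\sigma(\Pi)=\max_{x\sim_\Pi x'}\|E_\Pi(g_x-g_{x'})\|_1 .
\]
For large graphs, $n\bar\sigma$ can be used in place of $\sigma$.

\begin{lemma}\label{lem:stable}
For every $\eta>0$ there is an $A$ such that every partition $\Pi$ of a $\Lambda$-graph with $n$ nodes satisfies
\[
 n\bar\sigma(\Pi)\le\sigma(\Pi)\le n\bar\sigma(\Pi)+2\eta n+A|\Pi| .
\]
\end{lemma}
\begin{proof}
For two nodes $x,x'$ we have $d(W(C,x),W(C,x'))=\nu(a_C)$, where $a_C$ is the difference of the two multisets of labels. Moreover $|a_C|_1\le2|C|$ and $\sum_C\|a_C\|=n\|E_\Pi(g_x-g_{x'})\|_1$. So it suffices to prove $\nu(a)\le\|a\|+\eta|a|_1+A$ for every integer vector $a$.

Moving all labels to an $\eta/4$-net of $\Lambda$, with $m$ elements say, changes $\nu(a)$ and $\|a\|$ by at most $\eta|a|_1/4$ each, and does not increase $|a|_1$. We may thus assume that $a\ne0$ is supported on the net, and prove the inequality with $\eta/2$ in place of $\eta$.

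Fix an integer $t\ge6mD/\eta$. Choose $k$ such that $\nu(kb)\le k(\|b\|+1)$ for the finitely many integer vectors $b$ on the net with $|b|_1\le t$. Let $s=\lceil|a|_1/(kt)\rceil$, and obtain $b$ by rounding the entries of $a/(ks)$ towards zero. Then $|b|_1\le t$ and $|a-ksb|_1\le mks$, so
\[
 \nu(a)\le s\,\nu(kb)+Dmks\le\|a\|+3Dmks\le\|a\|+\tfrac\eta2|a|_1+3Dmk .\qedhere
\]
\end{proof}

\section{Separated martingales}

In this section and the next two we rescale the metric so that $\diam K=1$, until the statement of Theorem~\ref{thm:main}. Thus all points of $K$ have norm at most $1$, and $K$ contains a segment of length $1/2$.

\begin{definition}[Packing number and height]
Let $P(\epsilon)$ be the largest number of points of $K$ at pairwise distances at least $\epsilon$. A martingale is \emph{$\epsilon$-separated} if $\EE\|f_i-f_{i-1}\|\ge\epsilon$ for every $i$. The \emph{height} $L(\epsilon)$ is the greatest length of an $\epsilon$-separated martingale with values in $K$. Finally,
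\[
 \cT(\epsilon)=\tow_{L(\epsilon)}\bigl(P(\epsilon)\bigr).
\]
\end{definition}

All three functions are non-increasing. A set attaining $P(\epsilon)$ is an $\epsilon$-net of $K$, and $P(\epsilon)\ge1/(2\epsilon)$. The next lemma shows in particular that $L$ is finite.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item A segment of length $a\ge4\epsilon$ carries an $\epsilon$-separated martingale of length at least $a^2/(128\epsilon^2)$ that starts at its midpoint. Hence $L(\epsilon)\ge1/(512\epsilon^2)$ for $\epsilon\le1/8$.
\item If $K$ lies within distance $\epsilon/4$ of the convex hull of $m$ of its points, then $L(\epsilon)\le8\epsilon^{-2}\ln m$. This applies with $m=P(\epsilon/4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $k=\lfloor a/(4\epsilon)\rfloor\ge a/(8\epsilon)$. Run a simple random walk with step $a/(2k)\ge2\epsilon$, stopped at the endpoints. By its second moment, it stops within $t$ steps with probability at most $t/k^2$. So step $i$ has expected norm at least $\epsilon$ whenever $i-1\le k^2/2$.

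2. Let $f_0,\dots,f_T$ be $\epsilon$-separated. Choose an $\cF_T$-measurable probability vector $\pi_T$ on the $m$ points whose barycentre is within $\epsilon/4$ of $f_T$, and let $\pi_i=\EE[\pi_T\mid\cF_i]$. The barycentre of $\pi_i$ is within $\epsilon/4$ of $f_i$, so $\EE|\pi_i-\pi_{i-1}|_1\ge\epsilon/2$. By~\cite[Theorem~1]{Ney}, every martingale of probability vectors on $m$ points satisfies $\sum_{i=1}^T\EE|\pi_i-\pi_{i-1}|_1\le\sqrt{2T\ln m}$. The bound on $T$ follows.
\end{proof}

In Euclidean space the squared steps of a bounded martingale have bounded expected sum. The following substitute holds in every hull.

\begin{lemma}\label{lem:square}
For every $\epsilon>0$, every martingale in $K$ satisfies
\[
 \sum_i\EE\bigl(\|f_i-f_{i-1}\|/\epsilon-1\bigr)_+^2\le4L(\epsilon/96).
\]
\end{lemma}
\begin{proof}
We may assume $\epsilon\le1$, so that $L(\epsilon/96)\ge1$. Call a step \emph{long} if its norm is at least $\epsilon/2$, and let $R$ count the long steps. We first show that $\EE R\le4L(\epsilon/96)$ for every martingale in $K$.

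Fix $T$, and let $\mu$ be the supremum of $\EE R$ over martingales in $K$ of length at most $T$. Assume $\mu\ge1$, and take one of length $T$ with $\EE R\ge\mu/2$. Conditionally on any past, the expected number of later long steps is at most $\mu$. Hence
\[
 \EE R^2\le(1+2\mu)\EE R\le6(\EE R)^2,
\]
and the Paley--Zygmund inequality gives $\Pr[R\ge\lceil\mu/4\rceil]\ge1/24$.

Let $\tau_0=0$. Let $\tau_k$ be the first $t>\tau_{k-1}$ with $\|f_t-f_{\tau_{k-1}}\|\ge\epsilon/4$, or $T$ if there is none. Before each step, the martingale is at distance less than $\epsilon/4$ from its last recorded position, so every long step causes a new position to be recorded. Thus $R\ge k$ implies $\|f_{\tau_k}-f_{\tau_{k-1}}\|\ge\epsilon/4$. By optional sampling, $(f_{\tau_k})_{k\le\lceil\mu/4\rceil}$ is a martingale, and it is $\epsilon/96$-separated. Therefore $\mu\le4L(\epsilon/96)$.

Now take any martingale $f$ in $K$, and simulate its $i$-th step as follows. Given the current atom of $\cF_{i-1}$, draw two atoms of $\cF_i$ independently from the conditional law, and let $v,v'$ be the values of $f_i$ on them. Move to $(v+v')/2$, and put $k=\lfloor\|v-v'\|/\epsilon\rfloor$. Run a simple random walk on $[v,v']$ with step $\|v-v'\|/(2\max(k,1))$ until it reaches an endpoint, and continue from the corresponding atom. (If $v=v'$, choose the atom by a fair coin.)

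Each of the two atoms is selected with probability $1/2$, so the selected atom has the correct law. Every move has conditional mean zero and stays in $K$. The walk makes on average at least $k^2\ge(\|v-v'\|/\epsilon-1)_+^2$ long steps. By Jensen's inequality, the average of this quantity over $v'$ is at least $(\|v-f_{i-1}\|/\epsilon-1)_+^2$. Apply the first part to the first $T$ moves of the simulation, and let $T\to\infty$.
\end{proof}

Applying the lemma with $\epsilon/2$ to a $\delta$-separated martingale, and using Jensen's inequality, we get
\begin{equation}\label{eq:scale}
 \delta^2L(\delta)\le4\epsilon^2L(\epsilon/192)\qquad\text{for all }\delta\ge\epsilon .
\end{equation}

To encode a martingale in a graph we must limit its branching. We do so by sampling, in the manner of Maurey's empirical method.

\begin{lemma}\label{lem:alphabet}
Let $\rho\le1/8$, $T=L(\rho)$, $p=P(\rho/24)$, and let $q\ge288pT/\rho^2$ be an integer. There is a function $\psi\colon\{1,\dots,q\}^T\to K$ such that the martingale $\psi_i=\EE[\psi\mid\text{first $i$ coordinates}]$ is $\rho/2$-separated.
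\end{lemma}
\begin{proof}
Take a $\rho$-separated martingale $f_0,\dots,f_T$ in $K$. We assign a random atom of $\cF_i$ to each word of length $i$ over $\{1,\dots,q\}$. The empty word gets the whole space. The atoms of the $q$ one-letter extensions of a word are drawn independently from the conditional law given its atom. Write $f_i(w)$ for the value of $f_i$ on the atom of the length-$i$ prefix of $w$, and put $\psi(w)=f_T(w)$.

Let $a_i$ be the average over $w$ of $\|f_i(w)-f_{i-1}(w)\|$. Grouping by the first letter shows that $a_i$ is a mean of $q$ independent variables in $[0,1]$. So its variance is at most $1/q$, and $\EE a_i\ge\rho$.

Round $f_T$ to a $\rho/24$-net with $p$ points. For $w$ of length $i<T$, let $\pi_w$ be the law of the rounded value given the atom of $w$. Let $\hat\pi_w$ be its empirical distribution over the extensions of $w$ of length $T$. Given the atom of $w$, the vector $\hat\pi_w$ is a mean of $q$ independent probability vectors with expectation $\pi_w$. Hence
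\[
 \EE|\hat\pi_w-\pi_w|_1^2\le p\,\EE|\hat\pi_w-\pi_w|_2^2\le p/q,
 \qquad
 \|\psi_i(w)-f_i(w)\|\le\rho/12+|\hat\pi_w-\pi_w|_1 .
\]
Let $b_i$ be the average of $|\hat\pi_w-\pi_w|_1$ over words of length $i$, and $b_T=0$. The expectation of $\sum_i(a_i-\EE a_i)^2+\sum_ib_i^2$ is at most $2pT/q\le(\rho/12)^2$. So some assignment has $a_i\ge11\rho/12$ and $b_i\le\rho/12$ for all $i$. For this assignment, step $i$ of $(\psi_i)$ has expected norm at least $a_i-\rho/6-b_i-b_{i-1}\ge7\rho/12$.
\end{proof}

\section{$M$-graphs without small approximate bases}

The nodes of our graphs are sequences of polynomials. The label of an arc is found by evaluating each polynomial of its target at a point supplied by the previous coordinate of its source. A partition that distinguishes the first $i$ coordinates is then forced to distinguish the next one, whose range is exponentially larger. The evaluation rule is a standard almost strongly universal hash family, in the sense of Wegman and Carter~\cite{WC}.

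\begin{proposition}\label{prop:lower}
If $\rho\le2^{-21}$, then $B(\rho/256)\ge\cT(\rho)$.
\end{proposition}
\begin{proof}
\emph{Parameters.} Let $T=L(\rho)$ and $p=P(\rho/24)\ge12/\rho\ge2^{24}$. Let $q_0$ be the largest power of two with $q_0^3\le p$, so that $q_0\ge256$ and $p\le q_0^4$. Put $q_{i+1}=q_i^{q_i/8}\ge2^{q_i}$, and let $\FF_i$ be the field with $q_i$ elements. By Lemma~\ref{lem:basic}, $T\le8p/\rho^2$, and so
\[
 288pT/\rho^2\le p^6\le q_0^{24}\le q_1 .
\]

We choose three functions with values in $K$.
\begin{itemize}
\item Let $\alpha\colon\FF_0^3\to K$ have values at pairwise distances at least $\rho/24$.
\item Let $\gamma\colon\FF_0\to K$ take each endpoint of a segment of length $1/2$ on half of $\FF_0$.
\item Let $\psi\colon\FF_1\times\dots\times\FF_T\to K$ be the function of Lemma~\ref{lem:alphabet} for $q=q_1$, composed with maps $\FF_i\to\{1,\dots,q_1\}$ that have fibres of equal size.
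\end{itemize}
For independent uniform $\omega_i\in\FF_{i-1}$, put
\[
 \chi_i=\EE[\gamma(\omega_1)+\psi(\omega_2,\dots,\omega_{T+1})\mid\omega_1,\dots,\omega_i]\qquad(0\le i\le T+1).
\]
This martingale is $\rho/2$-separated: its first step has norm $1/4$, and the others are those of $(\psi_i)$.

\emph{A graph with labels in $K$.} Let $Z=\FF_0^3\times\dots\times\FF_{T+1}^3$. Then $|Z|\ge q_{T+1}\ge\tow_T(q_1)\ge\cT(\rho)$. For $i\ge1$, fix a bijection between $\FF_i^3$ and the polynomials over $\FF_{i-1}$ of degree less than $3q_{i-1}/8$; the two sets have the same size. For $x,y\in Z$ and $1\le i\le T+1$, define
\[
 \omega_i(x,y)=b+c\,x_i(a),\qquad\text{where }y_{i-1}=(a,b,c),
\]
and, with these values of $\omega_i$,
\[
 h_x(y)=\tfrac13\bigl(\alpha(x_0)+\gamma(\omega_1)+\psi(\omega_2,\dots,\omega_{T+1})\bigr)\in K .
\]
Let $\Gamma_i$ partition $Z$ according to the coordinates $0,\dots,i$, and let $\Gamma_{-1}$ be trivial. We claim that if $x$ and $x'$ first differ in coordinate $i$, then
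\begin{equation}\label{eq:sep}
 \|E_{\Gamma_{i-1}}(h_x-h_{x'})\|_1\ge\rho/72 .
\end{equation}

For fixed $x$ and random $y$, each $\omega_l(x,y)$ is uniform and depends only on $y_{l-1}$. Therefore
\[
 E_{\Gamma_{i-1}}h_x=\tfrac13\bigl(\alpha(x_0)+\chi_i(\omega_1,\dots,\omega_i)\bigr).
\]
For $i=0$, the claim follows from the choice of $\alpha$. For $i\ge1$, the values $\omega_1,\dots,\omega_{i-1}$ are the same for $x$ and $x'$, and they are independent of $y_{i-1}=(a,b,c)$. At least half of all $a$ satisfy $x_i(a)\ne x'_i(a)$. For such an $a$, the map $(b,c)\mapsto(\omega_i(x,y),\omega_i(x',y))$ is a bijection of $\FF_{i-1}^2$, so the two values are independent and uniform. Averaging over the second one by Jensen's inequality, the left side of~\eqref{eq:sep} is at least $\frac13\cdot\frac12\EE\|\chi_i-\chi_{i-1}\|\ge\rho/12$.

\emph{A graph with labels in $\Lambda$.} For every sufficiently large $s$, each of the finitely many points $h_x(y)$ is within $\rho/400$ of an average $\frac1s\sum_{k\in\ZZ_s}\overline{\lambda_k(y,x)}$ with $\lambda_k(y,x)\in\Lambda$. Let $G$ have node set $Z\times\ZZ_s$, of size $n$, and label the arc from $(y,l)$ to $(x,k)$ by $\lambda_{k+l}(y,x)$. Lift each $\Gamma_i$ to $G$. The average of $g_{(x,k)}$ over $\{y\}\times\ZZ_s$ is within $\rho/400$ of $h_x(y)$. So~\eqref{eq:sep} holds for the nodes of $G$, with $g$ in place of $h$ and right side $\rho/72-\rho/200>\rho/128$.

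Let $\Pi$ be the partition into fibres of an epimorphic morphism with error at most $\rho n/256$. By Proposition~\ref{prop:spread} and Lemma~\ref{lem:stable}, $\bar\sigma(\Pi)\le\rho/128$. Suppose that $\Pi$ refines $\Gamma_{i-1}$. For $v\sim_\Pi v'$ we then have
\[
 \|E_{\Gamma_{i-1}}(g_v-g_{v'})\|_1\le\|E_\Pi(g_v-g_{v'})\|_1\le\rho/128,
\]
so $v$ and $v'$ agree in coordinate $i$ too. By induction $\Pi$ refines $\Gamma_{T+1}$, and $|\Pi|\ge|Z|\ge\cT(\rho)$. Let $s\to\infty$.
\end{proof}

If $\Lambda$ is a convex subset of a normed space, we can take $s=1$. In the resulting graph no two nodes can be merged within error $\rho n/256$.

\section{Small approximate bases of an $M$-graph}

For the converse we also use a sequence of refinements. Stopping it at a common time controls the error of most nodes, and making the exceptions rare enough by Markov's inequality would cost an extra factor $1/\epsilon$ in the number of rounds. We instead let each node stop at its own time. The fraction of nodes still being refined will decay geometrically, so that later rounds do little harm to a node that has stopped.

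\begin{lemma}\label{lem:upper}
Let $r\ge4$ be an integer and $\delta=1/r$. Every $\Lambda$-graph has a partition $\Pi'$ with
\[
 \bar\sigma(\Pi')\le18\delta\qquad\text{and}\qquad|\Pi'|\le\tow_{129L(\delta/96)}\bigl(P(\delta/2)\bigr).
\]
\end{lemma}
\begin{proof}
Let $p=P(\delta/2)\ge r$ and $V=4L(\delta/96)$. A $\delta/2$-net divides $K$ into $p$ \emph{cells} of diameter at most $\delta$. Round every $g_x(y)$ to the net. This changes $\bar\sigma$ by at most $\delta$, so it suffices to obtain $\bar\sigma\le17\delta$ for the rounded functions, which we still call $g_x$.

\emph{The refinements.} Call a partition $\Pi$ \emph{saturated} if
\[
 \EE_x\|E_{\Pi\wedge\Sigma}g_x-E_\Pi g_x\|_1\le\delta^3
\]
for every partition $\Sigma$ with at most $r$ parts. Every partition has a saturated refinement with at most $2^{p^8}$ times as many parts, by the usual energy argument for weak regularity~\cite{FK}. Indeed, let $u_x(y)\in\RR^p$ be the basis vector indexed by $g_x(y)$. The linear map taking basis vectors to net points has norm at most $\sqrt p$ with respect to $|\cdot|_2$. So refining by a violating $\Sigma$ increases $\EE_{x,y}|E_\Pi u_x(y)|_2^2\in[0,1]$ by more than $\delta^6/p$. This happens at most $pr^6$ times, and $r^{pr^6}\le2^{p^8}$.

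Let $\Pi_0$ be trivial, and write $g_{x,i}=E_{\Pi_i}g_x$. To obtain $\Pi_i$, split the parts of $\Pi_{i-1}$ by classifying each node $x$ according to the list of cells containing the $|\Pi_{i-1}|$ values of $g_{x,i-1}$, and then saturate. Thus
\begin{equation}\label{eq:close}
 x\sim_{\Pi_k}x'\quad\Longrightarrow\quad\|g_{x,i}(y)-g_{x',i}(y)\|\le\delta\quad\text{for all $y$ and all $i<k$}.
\end{equation}
(The case $i=k-1$ holds by construction, and the others follow by averaging.) If $|\Pi_{i-1}|\le t$ and $t\ge p^8$, then $|\Pi_i|\le tp^t2^t\le\tow_2(t)$. Since $p^8\le\tow_2(p)$, we get $|\Pi_i|\le\tow_{2i+2}(p)$.

\emph{The stopping times.} For each $x$, the sequence $(g_{x,i})_i$ is a martingale in $K$. Define, for $i,k\ge1$,
\[
 e_i(x)=\EE_y\bigl(\|g_{x,i}(y)-g_{x,i-1}(y)\|/\delta-1\bigr)_+^2,
 \qquad
 s_k(x)=\sum_{i\ge k}2^{k-i}\sqrt{e_i(x)} .
\]
Lemma~\ref{lem:square} gives $\sum_ie_i(x)\le V$. By Cauchy--Schwarz, $s_k(x)^2\le2\sum_{i\ge k}2^{k-i}e_i(x)$, and so $\sum_ks_k(x)^2\le4V$.

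For $j\ge1$, let $\ell_j(x)$ be the least $k\ge j$ with $s_k(x)\le2^{k-j}$. If $j\le k<\ell_j(x)$, then $4^{k-j}<s_k(x)^2$. The powers of $4$ below $s_k(x)^2$ sum to at most $\frac43s_k(x)^2$, whence
\[
 \sum_{j\ge1}\bigl(4^{\ell_j(x)-j}-1\bigr)
 =3\sum_{k\ge1}\ \sum_{j:\ j\le k<\ell_j(x)}4^{k-j}
 \le4\sum_ks_k(x)^2\le16V .
\]
Averaging over $x$, we find $j\le16V$ with $\EE_x4^{\ell_j(x)-j}\le2$. Fix this $j$. By Markov's inequality,
\begin{equation}\label{eq:tail}
 \Pr_y[\ell_j(y)\ge i]\le2\cdot4^{j-i}\qquad\text{for all }i.
\end{equation}
Put $\ell=\min(\ell_j,j+r-1)$. Let $\Pi$ be the partition in which $x\sim x'$ when $\ell(x)=\ell(x')$ and $x,x'$ lie in the same part of $\Pi_{\ell(x)}$.

\emph{Most nodes have small error.} Put $\hat g_x(y)=g_{x,\ell(y)}(y)$. The level sets of $\ell$ form a partition $\Sigma$ with at most $r$ parts, and $E_\Pi g_x$ coincides with $E_{\Pi_i\wedge\Sigma}g_x$ on $\{\ell=i\}$. Since $\Pi_j,\dots,\Pi_{j+r-1}$ are saturated,
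\[
 \EE_x\|E_\Pi g_x-\hat g_x\|_1\le r\delta^3=\delta^2 .
\]
Let $S$ consist of the nodes $x$ with $\|E_\Pi g_x-\hat g_x\|_1>\delta$ or $\ell_j(x)\ge j+r$. If the graph has $n$ nodes, then $|S|/n\le\delta+2\cdot4^{-r}\le2\delta$.

Take $x\notin S$, and let $k=\ell(x)=\ell_j(x)$. Put $\check g_x(y)=g_{x,\min(\ell(y),k-1)}(y)$. We use $t\le\delta+\delta(t/\delta-1)_+$, then Cauchy--Schwarz and~\eqref{eq:tail}, to get
\begin{align*}
 \|\hat g_x-\check g_x\|_1
 &\le\sum_{i\ge k}\EE_y\bigl[\mathbf 1_{\ell(y)\ge i}\,\|g_{x,i}(y)-g_{x,i-1}(y)\|\bigr]\\
 &\le\delta\sum_{i\ge k}\Bigl(2\cdot4^{j-i}+2^{j-i}\sqrt{2e_i(x)}\Bigr)
 \le\delta\Bigl(\tfrac83+\sqrt2\,2^{j-k}s_k(x)\Bigr)\le5\delta .
\end{align*}
If also $x'\notin S$ and $x\sim_\Pi x'$, then $\|\check g_x-\check g_{x'}\|_1\le\delta$ by~\eqref{eq:close}. Altogether,
\begin{equation}\label{eq:most}
 \|E_\Pi(g_x-g_{x'})\|_1\le2(\delta+5\delta)+\delta=13\delta .
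\end{equation}

\emph{The remaining nodes.} Obtain $\Pi'$ by splitting each $C\in\Pi$ into $C\setminus S$ and $C\cap S$, and then splitting $C\cap S$ according to the list of cells containing the values of $E_\Pi g_x$. Now~\eqref{eq:most} holds for all $x\sim_{\Pi'}x'$. For such a pair, $u=g_x-g_{x'}$ has norm at most $1$ everywhere, so
\[
 n\|E_{\Pi'}u\|_1\le\sum_{C\in\Pi}\Bigl\|\sum_{y\in C\setminus S}u(y)\Bigr\|+|S|
 \le n\|E_\Pi u\|_1+2|S|\le17\delta n .
\]

Finally, $|\Pi|\le r|\Pi_{j+r-1}|\le\tow_{2(j+r)+1}(p)$ and $|\Pi'|\le|\Pi|(1+p^{|\Pi|})\le\tow_{2(j+r)+3}(p)$. We have $2j\le128L(\delta/96)$, and Lemma~\ref{lem:basic} gives $2r+3\le18r^2\le L(\delta/96)$.
\end{proof}

The two constructions together give our main result.

\begin{theorem}\label{thm:main}
Let $M$ be a metric monoid, let $\Lambda\subseteq M$ be totally bounded with $0\in\Lambda$, and let $K$ be its hull.
\begin{enumerate}
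\item If $K=\{0\}$, then $B(\epsilon)=1$ for every $\epsilon>0$.
\item Otherwise, for $0<\epsilon\le2^{-29}\diam K$,
\[
 \cT(2^8\epsilon)\le B(\epsilon)\le\cT(2^{-24}\epsilon).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1. By Lemma~\ref{lem:stable}, the trivial partition has spread $o(n)$, uniformly over $\Lambda$-graphs. Apply Proposition~\ref{prop:spread}.

2. The statement is invariant under rescaling, so let $\diam K=1$. The lower bound is Proposition~\ref{prop:lower}. For the upper bound let $r=\lceil19/\epsilon\rceil$ and $\delta=1/r\ge\epsilon/20$, and take the partition of Lemma~\ref{lem:upper}. Its size is bounded independently of $n$. Lemma~\ref{lem:stable} with $\eta=\delta/4$ therefore shows that its spread is at most $19\delta n\le\epsilon n$ for all large $n$. By~\eqref{eq:scale}, applied to the pair $\delta/96\ge\delta/(96\cdot24)$, we have $144L(\delta/96)\le L(2^{-19}\delta)$. Proposition~\ref{prop:spread} now gives $B(\epsilon)\le\cT(2^{-19}\delta)\le\cT(2^{-24}\epsilon)$.
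\end{proof}

\section{Application: colours and convolutional kernels}

For a finite label set whose hull has diameter $1$, Lemma~\ref{lem:basic} places $L(\epsilon)$ between $\epsilon^{-2}/512$ and $8\epsilon^{-2}\ln|\Lambda|$ when $\epsilon\le1/8$, whatever the monoid. Both orders occur, and the larger one is attained by the $\ell^1$ distance, which is the one used for kernels in~\cite{BVM}.

The following estimates use known martingale facts: item~1 is essentially Neyman's~\cite{Ney}, and item~2 reflects the martingale cotype of $\ell^p$~\cite{Pis}.

\begin{proposition}\label{prop:examples}
Let $m\ge1$ and $\epsilon\le1/8$.
\begin{enumerate}
\item For graphs with $m$ arc colours, and for the unit ball of $(\RR^m,\ell^1)$, we have $L(\epsilon)=\Theta(\epsilon^{-2}\log(m+1))$.
\item For the unit ball of $(\RR^m,\ell^p)$ with $2\le p<\infty$, we have $L(\epsilon)=\Theta_p\bigl(\min(m^{1-2/p}\epsilon^{-2},\epsilon^{-p})\bigr)$. For $p=\infty$, we have $L(\epsilon)=\Theta(m\epsilon^{-2})$.
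\end{enumerate}
\end{proposition}
\begin{proof}
1. The hull has at most $2m$ vertices, so Lemma~\ref{lem:basic} gives the upper bound after rescaling. It also settles $m=1$. For $m\ge2$, the hull contains all product distributions on $\{0,1\}^k$ with $k=\lfloor\log_2m\rfloor$. Varying one factor moves the product along a segment of length $2$. Start from the uniform distribution, and run the walk of Lemma~\ref{lem:basic} on each factor in turn.

2. Orthogonality of the steps gives $\sum_i\EE|f_i-f_{i-1}|_2^2\le m^{1-2/p}$, and $|\cdot|_p\le|\cdot|_2$. Hence $L(\epsilon)\le m^{1-2/p}\epsilon^{-2}$. For $p<\infty$, scalar martingales satisfy $\sum_i\EE|f_i-f_{i-1}|^p\le2^p\,\EE|f_T|^p$, by Riesz--Thorin interpolation between $2$ and $\infty$. Summing over coordinates gives $L(\epsilon)\le(2/\epsilon)^p$.

Conversely, let $k=\min(m,\lfloor(2\epsilon)^{-p}\rfloor)$, with $k=m$ if $p=\infty$. The ball contains a $k$-dimensional cube of side $2k^{-1/p}\ge4\epsilon$. Walking along each coordinate in turn gives $L(\epsilon)\ge k^{1-2/p}/(32\epsilon^2)$.
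\end{proof}

\begin{example}
The unit ball of any norm on $\RR^m$ has $\epsilon^{-m}\le P(\epsilon)\le(3/\epsilon)^m$ for $\epsilon\le1$, by comparing volumes. So for $\epsilon$ below an absolute constant, Theorem~\ref{thm:main} gives, uniformly in $m$,
\[
 \log^*B(\epsilon)=\begin{cases}
  \Theta(\epsilon^{-2}+\log^*m)&\text{for the $\ell^2$ ball},\\
  \Theta(\epsilon^{-2}\log(m+1))&\text{for the $\ell^1$ ball, and for $m$ colours},\\
  \Theta(\epsilon^{-2}m)&\text{for the $\ell^\infty$ ball}.
 \end{cases}
\]
In the $\ell^1$ case, suppose that $\log^*k$ exceeds a large constant times $\log(m+1)$. Then the best error that bases with $k$ nodes can guarantee, for all large $n$, is $\Theta\bigl(n\sqrt{\log(m+1)/\log^*k}\bigr)$.
\end{example}

We can also say exactly which heights occur. Call two functions $h,h'$ \emph{equivalent} if there is a constant $C$ such that $h(\epsilon)\le Ch'(\epsilon/C)$ and $h'(\epsilon)\le Ch(\epsilon/C)$ for all small $\epsilon$.

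\begin{proposition}
Up to equivalence, the heights of label sets with $K\ne\{0\}$ are exactly the functions $s(\epsilon)/\epsilon^2$ with $s\colon(0,1]\to[1,\infty)$ non-increasing.
\end{proposition}
\begin{proof}
Given $K$, put $s(\epsilon)=1+\sup_{\delta\ge\epsilon}\delta^2L(\delta)$. Then $s(\epsilon)/\epsilon^2$ is equivalent to $L(\epsilon)$, by~\eqref{eq:scale} and Lemma~\ref{lem:basic}.

Given $s$, set $s(2)=0$. Let the list $(a_j)$ contain $\lceil4^k(s(2^{-k})-s(2^{1-k}))\rceil$ copies of $2^{-k}$ for each $k\ge0$. Take $\Lambda=\prod_j[0,a_j]$ in the monoid of bounded sequences with the supremum distance; it is convex and totally bounded. The function $Q(\epsilon)=\sum_{a_j\ge\epsilon}a_j^2$ satisfies $s(2^{-k})\le Q(2^{-k})\le s(2^{-k})+4/3$, so it is equivalent to $s$.

Walking along each coordinate in turn gives $L(\epsilon)\ge Q(4\epsilon)/(128\epsilon^2)$. Conversely, restrict an $\epsilon$-separated martingale to the coordinates with $a_j\ge\epsilon/2$. Every step still has expected Euclidean norm at least $\epsilon/2$, while the total variance is at most $Q(\epsilon/2)/4$. Hence $L(\epsilon)\le Q(\epsilon/2)/\epsilon^2$.
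\end{proof}

\section{Conclusions}

The worst-case trade-off between error and size for approximate $M$-fibrations is determined, up to a universal factor in the error, by two invariants of the hull of the labels. Its packing number sits on top of a tower, and its longest separated martingale gives the height. The lower bound limits every algorithm, whatever its running time. The extremal graphs are very large and contain cycles, so they do not conflict with the compression observed on trained networks in~\cite{BVM}. They show that a better guarantee must use more about a network than the set in which its labels lie.

\end{document}
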